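# A Short Proof of the Hobert–Casella Propriety Theorem for Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

Key Words: Improper Priors, Mixed Models, Null Space, Posterior Propriety, Variance Components.

## Abstract

Hobert and Casella gave conditions for a proper posterior in the normal linear mixed model with a flat prior on the fixed effects and power priors on the variance components. We give a short proof of their whole theorem, assuming only that the fixed effects design has full column rank and that the residual sum of squares is positive. The marginal density of the data is compared with a product of one-dimensional integrals, and one elementary inequality covers every case. No determinant or eigenvalue inequality is needed. Under the same assumptions, a separate refinement gives conditions that are both necessary and sufficient for every random effects design.

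## 1. Introduction

A hierarchical model with improper priors can have proper full conditional distributions and yet have no posterior distribution. A Gibbs sampler can still be run in such a model, and its output may give no warning, so propriety has to be settled analytically. For the normal linear mixed model with power priors, the basic result is Theorem 1 of Hobert and Casella (1993; see also 1996). The purpose of this paper is to prove that theorem simply.

To see what drives the result, take the one-way model

$$Y_{ij}=\mu+\theta_i+\varepsilon_{ij},\qquad i=1,\ldots,I, \tag{1.1}$$

with a flat prior on $\mu$ and independent $N(0,\sigma_\theta^2)$ class effects. Adding a constant to every $\theta_i$ and subtracting it from $\mu$ leaves the distribution of the data unchanged. Thus one of the $I$ directions in the space of random effects is invisible. As $\sigma_\theta\to\infty$, the density of the effects contributes a factor $\sigma_\theta^{-I}$, and integration along the invisible direction gives back one factor of $\sigma_\theta$. In a general mixed model the invisible directions form a subspace, and our proof consists of integrating a normal density over it.

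The argument of Hobert and Casella (1993) begins with a closed form for the restricted likelihood, obtained from matrix inversion and determinant identities. Its exponential factor is controlled by a monotonicity argument and a matrix limit. Its determinant is then treated in three separate situations. Two of them use eigenvalue inequalities from Marshall and Olkin (1979), and one also divides the domain according to the ordering of the variances. The proof given here needs none of these steps.

Sun, Tsutakawa and He (2001) extend the theorem to priors with inverted gamma factors, and Rubio (2014) treats some non-normal random effects by reduction to their result. Román and Hobert (2012) obtain sufficient conditions by a different route, a drift argument for the Gibbs sampler. (We rely on the last two papers for the result of Sun et al.; our step-by-step comparison is with the 1993 proof.)

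Several ingredients below are borrowed. Bounding the exponent on both sides, and finishing with beta and inverted gamma integrals, follow Hobert and Casella. Variance ratios are a classical parameterization (Hartley and Rao 1967), and norm bounds on a log-likelihood are used for propriety by Michalak and Morris (2016). What we add is to make the comparison before integrating out the random effects, which leaves only a normal integral over the invisible subspace.

Section 2 states the theorem, together with a sharper version. Section 3 applies the sharper version to a nested design, and Section 4 concludes. The proofs are in the Appendix.

## 2. Hierarchical Linear Mixed Models

Let $\mathbf X$ be an $N\times p$ matrix of rank $p$, and let $\mathbf Z=(\mathbf Z_1\ \cdots\ \mathbf Z_r)$ be any $N\times q$ matrix, where $\mathbf Z_i$ has $q_i\ge1$ columns. Every vector $\mathbf u\in\mathbb R^q$ is divided in the same way into blocks $\mathbf u_1,\ldots,\mathbf u_r$. The model is

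$$\begin{aligned}
\mathbf Y\mid\beta,\mathbf u,\sigma_\varepsilon^2&\sim N(\mathbf X\beta+\mathbf Z\mathbf u,\ \sigma_\varepsilon^2\mathbf I),\\
\mathbf u_i\mid\sigma_i^2&\sim N(\mathbf 0,\ \sigma_i^2\mathbf I)\quad\text{independently},\\
\pi(\beta,\sigma_\varepsilon^2,\sigma_1^2,\ldots,\sigma_r^2)&=(\sigma_\varepsilon^2)^{-(b+1)}\prod_{i=1}^r(\sigma_i^2)^{-(a_i+1)},
\end{aligned}\tag{2.1}$$

with fixed real exponents $a_1,\ldots,a_r,b$. Let $m(\mathbf y)$ be the integral of the joint density over $\beta$, $\mathbf u$ and the variances. The posterior is proper when $m(\mathbf y)<\infty$. Put

$$\mathbf P=\mathbf I-\mathbf X(\mathbf X'\mathbf X)^{-1}\mathbf X',\qquad t=\operatorname{rank}(\mathbf Z'\mathbf P\mathbf Z)=\operatorname{rank}(\mathbf P\mathbf Z).$$

We assume that the residual sum of squares is positive, that is,

$$\mathbf y\text{ is not in the column space of }(\mathbf X\ \ \mathbf Z). \tag{2.2}$$

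Hobert and Casella assume $N-p>q$, so that (2.2) holds for almost every $\mathbf y$, and they use (2.2) implicitly in their display (A.13). It is explicit in Sun et al. (2001). Hobert and Casella also take $\mathbf Z$ to have full column rank, which we do not need. The conditions below keep their original labels.

**Theorem 1** (Hobert and Casella). *For model (2.1) with data satisfying (2.2), consider the conditions*

$$\begin{aligned}
&\text{(iv)}&&a_i<0\ \text{ for all } i,\\
&\text{(v)}&&q_i>q-t-2a_i\ \text{ for all } i,\\
&\text{(v}'\text{)}&&q_i>-2a_i\ \text{ for all } i,\\
&\text{(vi)}&&N+2\textstyle\sum_i a_i+2b-p>0.
\end{aligned}$$

*Conditions (iv), (v) and (vi) are sufficient for a proper posterior, and conditions (iv), (v′) and (vi) are necessary. If $t=q$ or $r=1$, then (v) is also necessary.*

**Proof.** The proof is given in full in the Appendix.

The proof shows that the necessary conditions remain necessary for every $\mathbf y$. Sufficiency does require a restriction on the data: if $\mathbf y$ is in the column space of $\mathbf X$, no choice of exponents gives a proper posterior. The case of known $\beta$, which is Theorem 2 of Hobert and Casella (1993), follows by taking $p=0$ and $\mathbf P=\mathbf I$, with $\mathbf y-\mathbf X\beta$ as the data.

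When $t<q$ and $r>1$, there is a gap between (v) and (v′). Román and Hobert (2012), working with a larger family of priors, note that exact conditions were not known. For the power priors in (2.1), the gap can be closed. Given $S\subseteq\{1,\ldots,r\}$, let $\mathbf Z_S$ consist of the blocks $\mathbf Z_i$ with $i\in S$, and put $t_S=\operatorname{rank}(\mathbf P\mathbf Z_S)$.

**Theorem 2.** *For model (2.1) with data satisfying (2.2), the posterior is proper if and only if (iv) and (vi) hold and*

$$t_S>-2\sum_{i\in S}a_i\quad\text{for every nonempty } S\subseteq\{1,\ldots,r\}. \tag{2.3}$$

**Proof.** This is the second part of the Appendix. It plays no role in the proof of Theorem 1.

Criteria with one inequality for each subset are familiar from power counting for Feynman integrals (Weinberg 1960; Hepp 1966). Panzer (2019, Sections 2.2–2.3) gives a version in terms of ranks, and arXiv:2612.22195 (2026) uses power counting to study posterior moments in binary regression. Theorem 2 applies that method to the mixed model, where we have not seen (2.3) stated before.

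## 3. A Detailed Example: Nested Random Effects

Add a nested factor to (1.1):

$$Y_{ijl}=\mu+\theta_i+\gamma_{ij}+\varepsilon_{ijl},\qquad i=1,\ldots,I,\quad j=1,\ldots,J,\quad l=1,\ldots,n, \tag{3.1}$$

where $n\ge2$. Use the priors in (2.1), with exponents $a_1$ and $a_2$ for the variances of the $\theta$'s and the $\gamma$'s. Condition (2.2) says that some cell contains two unequal observations.

Here $p=1$, $q_1=I$, $q_2=IJ$ and $t=IJ-1$. Condition (v) requires $I>I+1-2a_1$, which contradicts (iv). Theorem 1 therefore cannot establish propriety for any exponents. To use Theorem 2, note that

$$t_{\{1\}}=I-1,\qquad t_{\{2\}}=t_{\{1,2\}}=IJ-1.$$

When $a_1<0$, the inequality for $\{2\}$ follows from the one for $\{1,2\}$. This gives the following corollary.

**Corollary 1.** *Suppose some cell in (3.1) contains two unequal observations. With the priors in (2.1), the posterior is proper if and only if $a_1<0$, $a_2<0$ and*

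$$I-1>-2a_1,\qquad IJ-1>-2(a_1+a_2),\qquad IJn+2(a_1+a_2+b)>1.$$

For instance, take $I=3$, $J=n=2$ and $b=0$. The exponents $(a_1,a_2)=(-\tfrac12,-\tfrac12)$ give a proper posterior. The exponents $(-\tfrac12,-2)$ satisfy all the necessary conditions in Theorem 1, and they satisfy (2.3) for each factor separately. The posterior is nevertheless improper, because (2.3) fails for the two factors together.

## 4. Conclusions

For model (2.1) under (2.2), the random effects design affects propriety only through the null space of $\mathbf P\mathbf Z$. Condition (vi) controls the common scale of the variances. Condition (iv) controls small variance ratios, and conditions (v), (v′) and (2.3) concern large ones. The crudest bounds on a normal integral over the null space give Theorem 1, and its exact order of magnitude gives Theorem 2.

The separation of the common scale uses the fact that the priors are pure powers. Priors with additional factors $\exp(-b_i/\sigma_i^2)$ are not covered here.

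## Appendix

Let $K\subseteq\mathbb R^q$ be the null space of $\mathbf P\mathbf Z$, let $d=q-t$ be its dimension, and let $\delta(\mathbf u)$ be the distance from $\mathbf u$ to $K$. Integrals over $K$ use $d$-dimensional Lebesgue measure, which is unit mass at $\mathbf 0$ if $d=0$. For $\tau\in(0,\infty)^r$, let $\phi(\cdot\,;\tau)$ be the density on $\mathbb R^q$ of independent $N(\mathbf 0,\tau_i\mathbf I)$ blocks.

We write $f\asymp g$ if $f$ lies between two positive constant multiples of $g$. All integrands are nonnegative, so the order of integration may be changed freely.

### Proof of Theorem 1

*Step 1: Replace the residual by the distance to $K$.* Write $v=\sigma_\varepsilon^2$ and $\sigma^2=(\sigma_1^2,\ldots,\sigma_r^2)$. By least squares,

$$\|\mathbf y-\mathbf X\beta-\mathbf Z\mathbf u\|^2=\rho(\mathbf u)+\|\mathbf X(\beta-\hat\beta_{\mathbf u})\|^2,\qquad \rho(\mathbf u)=\|\mathbf P(\mathbf y-\mathbf Z\mathbf u)\|^2 .$$

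The integral over $\beta$ contributes a constant times $v^{p/2}$. Hence $m(\mathbf y)$ is a positive constant times

$$M(\rho)=\int v^{-(N-p)/2-b-1}\,e^{-\rho(\mathbf u)/(2v)}\,\phi(\mathbf u;\sigma^2)\prod_i(\sigma_i^2)^{-a_i-1}\,d\mathbf u\,d\sigma^2\,dv .$$

The linear map $(s,\mathbf x)\mapsto\mathbf P(s\mathbf y-\mathbf Z\mathbf x)$ is one-to-one on $\mathbb R\times K^\perp$. Indeed, if the image is zero, then $s=0$ by (2.2), and so $\mathbf x\in K\cap K^\perp$. Therefore $\|\mathbf P(s\mathbf y-\mathbf Z\mathbf x)\|^2\asymp s^2+\|\mathbf x\|^2$. Taking $s=1$ and $\mathbf x$ to be the projection of $\mathbf u$ on $K^\perp$ gives

$$\rho\asymp1+\delta^2. \tag{A.1}$$

Increasing $\rho$ cannot increase $M(\rho)$, and rescaling $v$ shows that $M(c\rho)=c^{-(N-p)/2-b}M(\rho)$ for $c>0$. Thus $m(\mathbf y)$ is finite if and only if $M(1+\delta^2)$ is finite.

*Step 2: Separate the scale.* Substitute $\mathbf u=\sqrt v\,\mathbf x$ and $\sigma_i^2=v\tau_i$. Since $\delta(\mathbf u)^2=v\,\delta(\mathbf x)^2$ and $\phi(\mathbf u;\sigma^2)\,d\mathbf u=\phi(\mathbf x;\tau)\,d\mathbf x$,

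$$M(1+\delta^2)=H\int_0^\infty v^{-(N+2\sum a_i+2b-p)/2-1}\,e^{-1/(2v)}\,dv, \tag{A.2}$$

where

$$H=\int F(\tau)\prod_i\tau_i^{-a_i-1}\,d\tau,\qquad F(\tau)=\int e^{-\delta(\mathbf x)^2/2}\,\phi(\mathbf x;\tau)\,d\mathbf x .$$

Both factors in (A.2) are positive, and the integral over $v$ is finite exactly when (vi) holds. So the posterior is proper if and only if (vi) holds and $H<\infty$.

*Step 3: Integrate over $K$.* By Pythagoras' theorem,

$$e^{-\delta(\mathbf x)^2/2}=(2\pi)^{t/2}\int_K\phi(\mathbf k-\mathbf x;\mathbf 1)\,d\mathbf k .$$

Insert this in $F$ and integrate over $\mathbf x$ first. Variances add under convolution, so with $w_i=1+\tau_i$,

$$F(\tau)=(2\pi)^{t/2}\int_K\phi(\mathbf k;w)\,d\mathbf k=G\prod_i w_i^{-q_i/2}, \tag{A.3}$$

where

$$G=(2\pi)^{-d/2}\int_K\exp\Big\{-\frac12\sum_i\frac{\|\mathbf k_i\|^2}{w_i}\Big\}\,d\mathbf k .$$

The quantity $G$ is nondecreasing in each $w_i$, and it equals $c^{d/2}$ when every $w_i$ equals $c$. Each $w_i$ lies between $1$ and $\prod_jw_j$. Hence

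$$1\le G\le\prod_iw_i^{d/2}, \tag{A.4}$$

with equality on the right if $d=0$ or $r=1$.

For real $a$ and $n$, the positive integral

$$B(a,n)=\int_0^\infty s^{-a-1}(1+s)^{-n/2}\,ds$$

is finite if and only if $a<0$ and $n>-2a$. By (A.3) and (A.4),

$$\prod_iB(a_i,q_i)\ \le\ H\ \le\ \prod_iB(a_i,q_i-d). \tag{A.5}$$

The left side is finite exactly under (iv) and (v′). The right side is finite exactly under (iv) and (v), and it equals $H$ when $t=q$ or $r=1$. This proves the theorem. □

*Remark.* The bound $\rho\le C(1+\delta^2)$ in (A.1) does not use (2.2), so the necessary conditions hold for every $\mathbf y$. If $\mathbf P\mathbf y=\mathbf 0$, then $\rho\asymp\delta^2$. The factor $e^{-1/(2v)}$ then disappears from (A.2), and the integral over $v$ diverges for all exponents.

### Proof of Theorem 2

By Step 2, it is enough to show that $H<\infty$ exactly when (iv) and (2.3) hold. We first find the order of magnitude of $F$.

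Suppose that $w_1\ge\cdots\ge w_r$, and put $t_0=0$, $t_j=t_{\{1,\ldots,j\}}$ and $w_{r+1}=1$. We claim that

$$F(\tau)\asymp\prod_{j=1}^rw_j^{-(t_j-t_{j-1})/2}=\prod_{j=1}^r\Big(\frac{w_{j+1}}{w_j}\Big)^{t_j/2}. \tag{A.6}$$

Let $K_j=\{\mathbf k\in K:\mathbf k_i=\mathbf 0\text{ for }i>j\}$, which has dimension $q_1+\cdots+q_j-t_j$. Let $L_j$ be the orthogonal complement of $K_{j-1}$ in $K_j$. Then $K$ is the orthogonal sum of the $L_j$, and $\dim L_j=q_j-(t_j-t_{j-1})$. Write $\mathbf k=\sum_j\ell^{(j)}$ with $\ell^{(j)}\in L_j$, and put $Q(\mathbf k)=\sum_i\|\mathbf k_i\|^2/w_i$.

The vector $\ell^{(j)}$ involves only blocks $i\le j$, for which $w_i\ge w_j$. Hence

$$Q(\mathbf k)\le r\sum_jQ(\ell^{(j)})\le r\sum_j\|\ell^{(j)}\|^2/w_j .$$

In the other direction, the map $\mathbf k\mapsto(\mathbf k_j,\ldots,\mathbf k_r)$ on $K$ has null space $K_{j-1}$. So, for some constant $c>0$ and every $j$,

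$$Q(\mathbf k)\ge\frac1{w_j}\sum_{i\ge j}\|\mathbf k_i\|^2\ge\frac{c}{w_j}\operatorname{dist}(\mathbf k,K_{j-1})^2\ge\frac c{w_j}\|\ell^{(j)}\|^2 .$$

Averaging over $j$ and combining the two bounds gives $Q(\mathbf k)\asymp\sum_j\|\ell^{(j)}\|^2/w_j$. Integration over each $L_j$ now gives $G\asymp\prod_jw_j^{(\dim L_j)/2}$, and (A.6) follows from (A.3). After relabeling the blocks, the same estimate holds for any ordering of the $w_i$. There are finitely many orderings, so one pair of constants serves for all of them.

*Sufficiency.* Assume (iv) and (2.3). Choose $\eta>0$ so small that $t_S/2\ge\sum_{i\in S}(\eta-a_i)$ for every $S$. Each ratio in (A.6) is at most one, so

$$F(\tau)\le C\prod_j\Big(\frac{w_{j+1}}{w_j}\Big)^{\sum_{i\le j}(\eta-a_i)}=C\prod_iw_i^{a_i-\eta}.$$

The last expression does not depend on the ordering. Therefore $H\le C\prod_iB(a_i,2\eta-2a_i)<\infty$.

*Necessity.* Assume $H<\infty$. Condition (iv) follows from (A.5). Fix a nonempty $S$ and, for $R\ge2$, consider the box on which $R<\tau_i<2R$ for $i\in S$ and $1<\tau_i<2$ for $i\notin S$. On this box the indices in $S$ come first in the ordering, so (A.6) gives $F\asymp R^{-t_S/2}$, uniformly in $R$. The box thus contributes at least a constant times

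$$R^{-t_S/2-\sum_{i\in S}a_i}$$

to $H$. The boxes for $R=2,4,8,\ldots$ are disjoint, so the exponent must be negative. This is (2.3). □
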